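# Overlap-weighted orthogonal tests for Verma constraints with optimal sample complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal models with hidden variables imply *Verma constraints*, which state that different treatment sequences produce the same outcome distribution. These constraints generalize conditional independence, but the number of samples needed to test them has been unknown. We determine it, up to constant factors, for discrete data with $d$ baseline strata, a fixed horizon and fixed alphabets. Testing against alternatives at total variation distance $\varepsilon$ takes

$$\Theta\Big(\frac{d}{\varepsilon\log d}+\frac{d}{\varepsilon^2\log^3 d}\Big)$$

samples. This holds for every nontrivial set of equalities between sequences of at least two treatments. At constant $\varepsilon$, binary conditional independence needs only $\Theta(d^{6/7})$ samples, so Verma constraints are polynomially harder. A polynomial saving returns if violations are weighted by overlap, or if no trajectory is rare. We also determine the exact rate in this case for constraints that compare two sequences with different first treatments. For the classical binary Verma constraint it is $\Theta(d^{22/23})$ at constant $\varepsilon$. Our main tool is an overlap-weighted orthogonal score whose remainder is bounded by a squared Hellinger distance, however small the propensities are.

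## 1 Introduction

A basic question about treatments given *over time* is whether an early treatment still matters once a later one is fixed. Let $X$ be a baseline covariate, $A_1,A_2$ two treatments, $L$ a covariate recorded between them, and $Y$ the outcome. If $A_1$ has no such effect, then

$$\sum_l P(y\mid x,a_1,l,a_2)\,P(l\mid x,a_1)\quad\text{does not depend on } a_1. \tag{1}$$

This is the Verma constraint (Robins, 1986; Verma & Pearl, 1990). Constraints of this kind can distinguish causal graphs that imply the same conditional independences (Shpitser & Pearl, 2008; Richardson et al., 2023).

For conditional independence, the cost of testing is well understood. Canonne et al. (2018) showed that with $d$ strata it is polynomially smaller than the cost of learning the distribution. Their argument does not carry over to (1). The sum in (1) can give large weight to histories that are almost never observed, so it is unstable under small changes of the distribution.

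We resolve this with an idea that Hess et al. (2026) developed for learning heterogeneous treatment effects. They weight an effect by the probability of the treatment sequences being compared, and combine the weight with an orthogonal score. For testing, this has three benefits:

1. **Validity.** A nonnegative weight preserves the equalities and inequalities that hold under the null.
2. **Stability.** A suitable weight cancels the inverse propensities, both in the score and in its second-order remainder.
3. **Unbiased estimation.** Weighted scores can be assembled into polynomials. These can be estimated without bias even when most strata contain no observation.

Our **contributions** are as follows. **(1)** We construct an overlap-weighted orthogonal score with guarantees that are uniform over all propensities (Theorem 4.2). **(2)** We determine the sample complexity of testing Verma constraints without overlap assumptions (Theorem 4.3). **(3)** We determine the sample complexity of detecting overlap-weighted violations (Theorem 4.5).

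## 2 Related work

Three lines of work are relevant: ① tests of causal constraints, ② overlap weighting, and ③ polynomial methods for large alphabets.

① **Tests of causal constraints:** The closest result is by Canonne et al. (2018). They proved that testing whether two binary variables are independent given $X\in[d]$ takes

$$\Theta\Big(\max\Big\{\frac{\sqrt d}{\varepsilon^2},\ \min\Big\{\frac{d^{7/8}}{\varepsilon},\frac{d^{6/7}}{\varepsilon^{8/7}}\Big\}\Big\}\Big)$$

samples; see also Kim et al. (2023) and Seyfried et al. (2025). Our Theorem 4.5 adapts their polynomial statistic and their lower bound with heavy and light strata. Existing tests of Verma constraints reweight or resample the data and then test an ordinary independence (Bhattacharya & Nabi, 2022; Thams et al., 2023). They rely on known or accurately estimated weights, which are unavailable with fewer samples than strata.

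② **Overlap weighting:** Li et al. (2018) studied overlap weights for a single treatment. Hess et al. (2026) combined overlap weights for sequences with the longitudinal doubly robust score (Bang & Robins, 2005). They do not consider testing. Their weight averages over the intermediate covariates. We instead form weights path by path, because a single rare path can make an inverse propensity large.

③ **Polynomial methods:** Polynomial approximation and moment matching give logarithmic savings for many problems on large alphabets (Valiant & Valiant, 2011; Jiao et al., 2018; Wu & Yang, 2019). We take localization by a pilot sample from this literature, and we use the priors of Wu & Yang. Moment matching was applied to testing inequalities by Juditsky & Nemirovski (2002) and by Aliakbarpour et al. (2019). The latter proved an $\Omega(d/\log d)$ bound for testing $d$ disjoint inequalities between probabilities. We embed that problem into Verma constraints and find the sharp dependence on $\varepsilon$.

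| Hypothesis | Overlap assumption | Samples | Source |
|---|---|---|---|
| Conditional independence | none | $\Theta(d^{6/7})$ | Canonne et al. (2018) |
| Verma constraint | none | $O(d)$ | learning the distribution |
| Verma constraint | none | $\Theta(d/\log d)$ | Theorem 4.3 |
| Verma constraint | no rare trajectory | $\Theta(d^{22/23})$ | Theorem 4.5 |

*Table 1: Sample complexity for binary variables, $d$ strata and a small constant $\varepsilon$.*

**Research gap:** We know of no earlier test for a Verma constraint that uses $o(d)$ samples, and of no lower bound that separates such constraints from conditional independence.

## 3 Problem formulation

**Setup:** We observe independent copies of $(X,Z)\sim P$. Here $X\in[d]$ is a stratum and
$$Z=(A_1,L_1,A_2,\dots,L_{T-1},A_T,Y)$$
is a trajectory. Treatments, covariates and outcomes take values in finite alphabets of size at least two. The covariate alphabet has size $k$, and there are $K$ trajectories. Positive constants $c,C$ may change from line to line. They depend only on $T$, the alphabets, and the constant $\kappa$ where it appears.

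Write $p_x=P(x,\cdot)\in\mathbb R_+^K$ for the unnormalized law of stratum $x$. For $p\in\mathbb R_+^K$ and a prefix $h$, let $p(h)$ be the mass of all trajectories extending $h$, and let $|p|$ be the total mass. For a trajectory $z$, let $h_t=(a_1,l_1,\dots,a_{t-1},l_{t-1})$, so that $p(h_1)=|p|$.

**Definition 3.1 (Propensities and responses).** Let $\mathcal Z(\bar a,y)$ be the set of trajectories with treatment sequence $\bar a$ and outcome $y$. For strictly positive $p$, put

$$\rho_z(p)=\prod_{t=1}^T\frac{p(h_t,a_t)}{p(h_t)},\qquad G_z(p)=\frac{p(z)}{\rho_z(p)},\qquad \mu^{\bar a}_y(p)=\frac1{|p|}\sum_{z\in\mathcal Z(\bar a,y)}G_z(p).$$

**Identifiability:** The probability vector $\mu^{\bar a}(p_x)$ is the g-formula. Under consistency and sequential ignorability, it is the law of the potential outcome $Y[\bar a]$ given $X=x$. Our theorems concern only the observed distribution.

**Definition 3.2 (Verma constraint).** Fix a partition of the treatment sequences in which some block has at least two elements. Write $\bar a\sim\bar b$ for sequences in the same block. The null cone is

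$$\mathcal N=\text{closure of }\{p>0:\ \mu^{\bar a}(p)=\mu^{\bar b}(p)\text{ whenever }\bar a\sim\bar b\}.$$

Constraint (1) has $T=2$ and groups sequences by $a_2$. A single block expresses that all treatment sequences have the same effect. A block of size two can compare "always treat" with "never treat".

**Testing task:** Let
$$\operatorname{dist}(p)=\min_{q\in\mathcal N}\|p-q\|_1,\qquad D(P)=\sum_x\operatorname{dist}(p_x).$$
The total variation distance from $P$ to the null distributions lies between $D(P)/2$ and $D(P)$, as one sees by normalizing a nearest null measure. Let $n^*(d,\varepsilon)$ be the least sample size at which some test distinguishes $D(P)=0$ from $D(P)\ge\varepsilon$ with both error probabilities at most $1/3$. The stratum probabilities and the propensities are unknown and unrestricted.

**Low overlap:** Suppose that $T=1$ and that one of two treatments never occurs in a stratum. That stratum is then automatically null. For $T\ge2$, a treatment can be missing after some covariate values and present after others. The equality then becomes a nontrivial *inequality*. This is the source of the additional difficulty.

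## 4 Overlap-weighted orthogonal tests

We first construct the weighted score (Section 4.1) and turn it into an optimal test (Section 4.2). We then study overlap-weighted violations (Section 4.3).

### 4.1 Weighted orthogonal score

Let $\mathcal S$ be the family of nonempty sets $S$ of trajectories with two properties. All treatment sequences in $S$ lie in one block, and trajectories in $S$ with the same outcome have the same treatment sequence. Put

$$V_S(p)=\sum_{z\in S}G_z(p)-|p|.$$

At a positive null vector, the sequences in a block share one outcome distribution, so $V_S(p)\le0$. These inequalities are longitudinal relatives of the instrumental inequality of Pearl (1995).

**Definition 4.1 (Weight and score).** For a vector $q>0$ that supplies the nuisance values, define

$$\omega_S(q)=\min_{z\in S}\rho_z(q),\qquad \Gamma_{q,S}(p)=\omega_S(q)\Big(\sum_{z\in S}\ell_z(p)-|p|\Big),$$

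where

$$\ell_z(p)=G_z(q)\Big[\frac{p(z)}{q(z)}+\sum_{t=1}^T\Big(\frac{p(h_t)}{q(h_t)}-\frac{p(h_t,a_t)}{q(h_t,a_t)}\Big)\Big].$$

The function $\ell_z$ is the linearization of $G_z$ at $q$. For a binary outcome and $S=\mathcal Z(\bar a,1)\cup\mathcal Z(\bar b,0)$, the score is the overlap weight times the $p$-integral of the doubly robust pseudo-outcome for the treatment effect.

**Theorem 4.2 (Orthogonality without overlap).** *Let $H(p,q)=\|\sqrt p-\sqrt q\|_2$. There are constants $c_1,C_1$ such that, for all $q>0$ and $p\ge0$:*

1. *The coefficients of each linear form $\Gamma_{q,S}$ are at most $C_1$ in absolute value.*
2. *If $p\in\mathcal N$, then $\Gamma_{q,S}(p)\le C_1H(p,q)^2$ for all $S\in\mathcal S$.*
3. *$\max_{S\in\mathcal S}\Gamma_{q,S}(p)_+\ge c_1\operatorname{dist}(p)-C_1H(p,q)^2$.*

*Proof.* See Supplement A.2. The weight satisfies $\omega_S(q)G_z(q)\le q(z)$, which cancels every denominator in the Taylor remainder. ∎

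### 4.2 Testing without overlap

Taking $q$ to be a pilot estimate leaves a remainder of order $1/n$ per stratum, which is too large when $n\ll d$. We use the pilot only to locate each stratum in a box. Within the box, we pass the scores through a one-sided Chebyshev polynomial and average over $q$ with a polynomial kernel.

> **Algorithm 1: Overlap-weighted test**
> 1. Draw a pilot sample and a main sample, with independent $\mathrm{Poi}(n)$ sizes.
> 2. From the pilot, form a confidence box $\mathcal B_x$ for $np_x$ in each stratum.
> 3. Reject if some box does not meet $\mathcal N$.
> 4. Otherwise, build the polynomial $\Phi_x$ of Lemma A.2 from the weighted scores.
> 5. Estimate each $\Phi_x(np_x)$ without bias from the main sample. Reject if the estimates sum to more than $c_1n\varepsilon/2$.

**Theorem 4.3 (Sample complexity without overlap).** *Let $T\ge2$. There are constants $d_0,\varepsilon_0$ such that, for every Verma constraint, all $d\ge d_0$ and all $0<\varepsilon\le\varepsilon_0$,*

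$$n^*(d,\varepsilon)\asymp\frac{d}{\varepsilon\log d}+\frac{d}{\varepsilon^2\log^3 d}.$$

*Proof.* See Supplement A.2. Algorithm 1 gives the upper bound. The lower bound removes one treatment after one covariate value and matches moments across the resulting inequality. ∎

• **Remark 1:** Assuming only that all probabilities are positive does not help. The acceptance probability of a test is continuous in $P$. A test that works for positive distributions at distance $\varepsilon$ therefore works for all distributions at distance $2\varepsilon$.

### 4.3 Testing overlap-weighted violations

**Definition 4.4 (Weighted violation).** Let

$$\Omega^{\bar a}(p)=\prod_{t=1}^T\ \prod_{l_1,\dots,l_{t-1}}p(a_1,l_1,\dots,l_{t-1},a_t),\qquad F_{\bar a,\bar b,y}=\Omega^{\bar a}\,\Omega^{\bar b}\,\big(\mu_y^{\bar a}-\mu_y^{\bar b}\big),$$

and

$$D_\Omega(P)=\sum_xP(x)\sum_{\bar a\sim\bar b,\ y}\big|F_{\bar a,\bar b,y}\big(P(\cdot\mid x)\big)\big|.$$

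The weights clear all denominators of the g-formula. Hence each $F_{\bar a,\bar b,y}$ is a homogeneous polynomial that vanishes on $\mathcal N$. Its degree is

$$m=2(1+k+\dots+k^{T-1}).$$

**Theorem 4.5 (Sample complexity with overlap weights).** *Suppose that some block equals $\{\bar a,\bar b\}$ with $a_1\ne b_1$. Fix $0<\kappa<1/K$. There are constants $d_0,\varepsilon_0$ such that, for $d\ge d_0$ and $0<\varepsilon\le\varepsilon_0$, both problems below have sample complexity*

$$\Theta\Big(\max\Big\{\frac{\sqrt d}{\varepsilon^2},\ \min\Big\{\frac{d^{1-1/(4m)}}{\varepsilon},\ \frac{d^{1-1/(4m-1)}}{\varepsilon^{4m/(4m-1)}}\Big\}\Big\}\Big). \tag{2}$$

1. *Testing $D(P)=0$ against $D_\Omega(P)\ge\varepsilon$, with no overlap assumption.*
2. *Testing $D(P)=0$ against $D(P)\ge\varepsilon$, given that $P(z\mid x)\ge\kappa$ for all $x,z$.*

*The upper bound holds for every Verma constraint.*

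*Proof.* See Supplement A.3. The test estimates $F^2$. For the lower bound, we show that no nonnegative polynomial of smaller degree can take its place. ∎

• **Remark 2:** For $T=1$ we have $m=2$, and (2) is the rate of Canonne et al. (2018). For constraint (1) with binary variables we have $m=6$, which gives $d^{22/23}$. The saving $1/(4m-1)$ in the exponent decreases exponentially with the horizon.

**Limitations:** The constants depend on the horizon and the alphabets, and we do not optimize this dependence or the running time. We treat equalities between g-formulas, which do not exhaust the constraints of general nested Markov models. The assumption in Theorem 4.5(2) bounds all trajectory probabilities from below. We do not determine the rate when only the propensities are bounded.

**Conclusion:** Without overlap, testing a Verma constraint is cheaper than learning the distribution by a factor between $\log d$ and $\log^3d$. Overlap weights yield the optimal test in that setting. They also define a class of violations that can be detected with a polynomial saving.

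## A Proofs

### A.1 Standard tools

Let $N\sim\mathrm{Poi}(\lambda)$, with mass function $\mathrm{Poi}_\lambda$.

- **(P1)** The Chernoff bound gives $\Pr(|\sqrt N-\sqrt\lambda|>R)\le2e^{-R^2}$.
- **(P2)** A polynomial $f(\lambda)$ has an unbiased estimator $\hat f(N)$, obtained by replacing powers with falling factorials. Its Charlier expansion gives $\mathbb E\hat f(N)^2=\sum_{i\ge0}\lambda^if^{(i)}(\lambda)^2/i!$.
- **(P3)** For $a>0$, $\sum_j\mathrm{Poi}_u(j)\mathrm{Poi}_v(j)/\mathrm{Poi}_a(j)=\exp\{(u-a)(v-a)/a\}$.

We also use three classical facts about polynomials (DeVore & Lorentz, 1993).

- **(A1)** A polynomial of degree at most $J$ on an interval of length $b$ satisfies $\|f'\|_\infty\le2J^2\|f\|_\infty/b$.
- **(A2)** If $f$ has degree at most $J\ge1$ in each variable and $|f|\le1$ on $[-1,1]^K$, its absolute coefficients sum to at most $C^J$. This follows by expanding in products of Chebyshev polynomials.
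- **(A3)** The Jackson density $\mathcal J(\xi)\propto(\sin(r\xi/2)/\sin(\xi/2))^4$ on $[-\pi,\pi]$ is an even trigonometric polynomial of degree at most $2r$. Its second moment is at most $C/r^2$.

**Poisson sampling.** A test with $\mathrm{Poi}(n)$ samples and error $0.1$ gives a test with $O(n)$ samples and error $1/3$.

For lower bounds, we construct two priors on measures $Q$ with $|Q|\ge1$ that satisfy three conditions:

- **(L1)** Under the first prior, $Q/|Q|$ is null.
- **(L2)** Under the second prior, $Q/|Q|$ is an alternative with probability at least $0.9$.
- **(L3)** The two mixture laws of independent Poisson counts with means $nQ$ are within total variation $0.1$.

These imply that more than $n/100$ samples are needed. Given their total, the counts form an i.i.d. sample from $Q/|Q|$, and this sample is large enough for the test with probability at least $0.98$. The test's acceptance probabilities under the two mixtures would thus differ by at least $1/3-0.14$, contradicting (L3).

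**Boundary points of $\mathcal N$.** Suppose $p\ge0$ has all masses $p(h_T,a_T)$ positive and satisfies the equalities of Definition 3.2. Then $p\in\mathcal N$. Indeed, mixing every conditional outcome law with the uniform law, in the same small proportion, preserves the equalities and makes $p$ positive.

### A.2 Testing without overlap

#### A.2.1 The weighted score

**Lemma A.1 (Repair).** *For $p>0$, $\operatorname{dist}(p)\le2K\max_{S\in\mathcal S}\omega_S(p)V_S(p)_+$.*

*Proof.* Let $\delta$ be the maximum. Remove mass $\min\{p(z),\delta\}$ from each trajectory, and put $G_z^\circ=(p(z)-\delta)_+/\rho_z(p)$.

For $S\in\mathcal S$, let $S^\circ=\{z\in S:p(z)>\delta\}$. If $S^\circ$ is nonempty, it belongs to $\mathcal S$, and

$$\sum_{z\in S}G_z^\circ\le|p|+V_{S^\circ}(p)-\frac{\delta}{\omega_{S^\circ}(p)}\le|p|.$$

If $S^\circ$ is empty, the sum is zero.

Set $\nu_y^{\bar a}=|p|^{-1}\sum_{z\in\mathcal Z(\bar a,y)}G_z^\circ$. The display shows that $\sum_y\max_{\bar a}\nu_y^{\bar a}\le1$ within each block. So each block has a probability vector $\theta$ that dominates all of its vectors $\nu^{\bar a}$.

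For each $\bar a$, return the removed mass to the same treatment and covariate histories, with outcome law proportional to $\theta-\nu^{\bar a}$. If this vector is zero, nothing was removed. All proper prefixes keep their masses, so the propensities are unchanged. The new g-formula equals $\theta$ throughout the block. The new vector is therefore in $\mathcal N$, at distance at most $2K\delta$ from $p$. ∎

**Proof of Theorem 4.2.** For $z\in S$ and any prefix $h$ of $z$,

$$\omega_S(q)G_z(q)\le q(z)\le q(h). \tag{3}$$

Together with $\omega_S\le1$, this proves part 1.

By continuity, it suffices to prove parts 2 and 3 for $p>0$, where in part 2 we may assume that $p$ satisfies the null equalities. Write $H=H(p,q)$. The triangle inequality gives $|\sqrt{p(h)}-\sqrt{q(h)}|\le H$ for every prefix. Hence, for every prefix $h$ of $z$, including $z$ itself,

$$\Big|\sqrt{p(h)/q(h)}-1\Big|\le H/\sqrt{q(z)}. \tag{4}$$

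Call $z$ *stable* if $q(z)\ge4H^2$.

*Stable trajectories.* By (4), the ratios $p(h)/q(h)$ lie in $[1/4,9/4]$ and are within $3H/\sqrt{q(z)}$ of one. The quotient $G_z(p)/G_z(q)$ is a product of $2T+1$ such ratios or their inverses. Its linearization at one is $\ell_z(p)/G_z(q)$. Taylor's theorem bounds the difference by $CH^2/q(z)$. With (3), we obtain for stable $z\in S$

$$\omega_S(q)\,|G_z(p)-\ell_z(p)|\le CH^2,\qquad \rho_z(p)\le9^T\rho_z(q). \tag{5}$$

*Unstable trajectories.* By (4), each ratio is at most $9H^2/q(z)$. With (3), we obtain for unstable $z\in S$

$$\omega_S(q)\,|\ell_z(p)|\le CH^2,\qquad \omega_S(p)G_z(p)\le p(z)\le9H^2. \tag{6}$$

Since $G_z(p)\ge0$, the first bounds in (5) and (6) give $\Gamma_{q,S}(p)\le\omega_S(q)V_S(p)+CH^2$. Under the null $V_S(p)\le0$, which proves part 2.

For part 3, fix $S$ and let $S'$ be its set of stable elements. If $S'$ is empty or $V_{S'}(p)\le0$, then (6) gives $\omega_S(p)V_S(p)\le9KH^2$. Otherwise, (5) and (6) give

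$$\begin{aligned}\omega_S(p)V_S(p)&\le\omega_{S'}(p)V_{S'}(p)+9KH^2\\&\le9^T\omega_{S'}(q)V_{S'}(p)+9KH^2\\&\le9^T\,\Gamma_{q,S'}(p)+CH^2.\end{aligned}$$

Maximize over $S$ and apply Lemma A.1. ∎

#### A.2.2 Lemmas for the sample complexity

Put $R=\sqrt{2\log d}$. Fix a stratum with pilot counts $N'_z$, and let $\zeta_z=\sqrt{N'_z}$. For $u\in[-1,1]^K$, define

$$\lambda_z(u)=\begin{cases}9R^2u_z^2,&\zeta_z\le2R\quad\text{(small coordinates)},\\ \zeta_z^2+R^2+2\zeta_zRu_z,&\zeta_z>2R\quad\text{(large coordinates)}.\end{cases}$$

The confidence box is $\mathcal B=\lambda([-1,1]^K)$. It contains every $\lambda\ge0$ with $\max_z|\sqrt{\lambda_z}-\zeta_z|\le R$. In both cases $\sqrt{\lambda_z(u)}$ is $3R$-Lipschitz in $u_z$, so

$$H(\lambda(u),\lambda(w))^2\le9R^2\|u-w\|_2^2. \tag{7}$$

Let $M=C_2(R^2+R\sqrt{|N'|})$ for a sufficiently large constant $C_2$.

**Lemma A.2 (Polynomial certificate).** *Suppose $\mathcal B$ meets $\mathcal N$, and let $r$ be an integer with $1\le r\le R^2/4$. There is a polynomial $\Phi$ such that, for all $\lambda\in\mathcal B$:*

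1. *$\Phi(\lambda)\le0$ if $\lambda\in\mathcal N$.*
2. *$\Phi(\lambda)\ge c_1\operatorname{dist}(\lambda)-CM/r^2$.*
3. *The unbiased estimator of $\Phi(\lambda)$ from independent $\mathrm{Poi}(\lambda_z)$ counts has variance at most $M^2C^r$.*

*Proof.* **Step 1: corrected scores.** For $w$ in the cube with $\lambda(w)>0$, define

$$g_{w,S}(u)=\Gamma_{\lambda(w),S}(\lambda(u))-9C_1R^2\|u-w\|_2^2.$$

This is a polynomial of degree at most two in $u$. By Theorem 4.2 and (7), it is nonpositive whenever $\lambda(u)\in\mathcal N$, and

$$\sum_Sg_{w,S}(u)_+\ge c_1\operatorname{dist}(\lambda(u))-CR^2\|u-w\|_2^2. \tag{8}$$

The sides of $\mathcal B$ have length $9R^2$ or $4\zeta_zR$. By Theorem 4.2(1), the oscillation of $g_{w,S}$ on the cube is therefore at most $M$.

**Step 2: replacing the positive part.** Let $\mathrm{Ch}_r$ be the Chebyshev polynomial of degree $r$, and put

$$\Pi(s)=\frac{\mathrm{Ch}_r(1+2s)-1}{2r^2}.$$

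On $[-1,0]$ we have $-r^{-2}\le\Pi\le0$. On $[0,1]$ we have $s\le\Pi(s)\le6^r$, because $\mathrm{Ch}_r$ is convex on $[1,\infty)$ and $\mathrm{Ch}_r'(1)=r^2$.

If $g=g_{w,S}$ is negative on the whole cube, set $g^\sharp=0$. Otherwise $g$ takes a nonnegative value. It also takes a nonpositive value, since $\mathcal B$ meets $\mathcal N$. Hence $|g|\le M$, and we set $g^\sharp=M\,\Pi(g/M)$. In both cases $g^\sharp$ has degree at most $2r$, and on the cube

$$g^\sharp\le0\ \text{ wherever }g\le0,\qquad g^\sharp\ge g_+-M/r^2,\qquad|g^\sharp|\le M6^r. \tag{9}$$

**Step 3: averaging over the nuisance values.** Given $u_z=\cos\vartheta_z$, let $w_z=\cos(\vartheta_z+\xi_z)$ with independent $\xi_z\sim\mathcal J$. By (A3), $\mathbb E\|u-w\|_2^2\le C/r^2$. Also, $\lambda(w)>0$ almost surely.

The density of $\arccos w_z$ at $\varphi$ is $\mathcal J(\varphi-\vartheta_z)+\mathcal J(\varphi+\vartheta_z)$. This is an even trigonometric polynomial in $\vartheta_z$, and hence a polynomial of degree at most $2r$ in $u_z$. Consequently,

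$$\Psi(u)=\mathbb E_{w\mid u}\sum_Sg^\sharp_{w,S}(u)$$

is a polynomial of degree at most $4r$ in each variable. By (8) and (9), it satisfies the inequalities in parts 1 and 2 at $\lambda=\lambda(u)$, and $|\Psi|\le CM6^r$ on the cube.

Average $\Psi$ over all sign changes of the small coordinates. These changes fix $\lambda(u)$, so the inequalities are preserved. The result is a polynomial in the variables $v_z=u_z^2$ for small coordinates and $v_z=u_z$ for large coordinates. Each $v_z$ is an affine function of $\lambda_z$, so this defines a polynomial $\Phi(\lambda)$.

**Step 4: variance.** Write $v_z=(\lambda_z-b_z)/\sigma_z$, where $\sigma_z=9R^2$ or $\sigma_z=2\zeta_zR$. On $\mathcal B$ we have $|v_z|\le1$ and $\lambda_z/\sigma_z^2\le R^{-2}$. For $j\le4r\le R^2$, (P2) bounds the second moment of the estimator of $v_z^j$ by

$$\sum_{i=0}^j\binom ji\Big(\frac j{R^2}\Big)^i\le2^j.$$

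By independence, the estimator of each monomial in $v$ has second moment at most $2^{4rK}$. By (A2), the absolute coefficients of these monomials sum to at most $MC^r$. Minkowski's inequality proves part 3. ∎

**Lemma A.3 (An embedded inequality).** *Let $T\ge2$. There are probability vectors $p^+,p^-$ such that, for all $\alpha,\beta>0$, the vector $p=\alpha p^++\beta p^-$ satisfies*

$$p\in\mathcal N\ \text{ if }\alpha\le\beta,\qquad\operatorname{dist}(p)\ge c(\alpha-\beta)_+.$$

*Proof.* Choose distinct $\bar a\sim\bar b$. Label two outcomes $0,1$ and one covariate value $1$.

Under both vectors, covariates and treatments are drawn uniformly, with one exception. After treatments $a_1,\dots,a_{T-1}$ and $L_1=1$, the last treatment is uniform on the values other than $a_T$.

Under $p^-$, the outcome is always $0$. Under $p^+$, it is $0$ after the sequence $\bar a$ and is Bernoulli$(2/k)$ after every other sequence.

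Suppose $\alpha\le\beta$. At the exceptional histories, give $a_T$ a small probability $\eta$, followed by a Bernoulli$(2\alpha/(\alpha+\beta))$ outcome. Every sequence then has the g-formula Bernoulli$(2\alpha/(k(\alpha+\beta)))$. The modified vector is in $\mathcal N$, and letting $\eta\to0$ gives $p\in\mathcal N$.

For the distance bound, normalize $\alpha+\beta=1$ and take

$$S=\{z\in\mathcal Z(\bar a,0):l_1\ne1\}\cup\mathcal Z(\bar b,1).$$

All denominators $p(h_t,a_t)$ occurring in $V_S$ are at least a constant. So $V_S$ is defined and $C$-Lipschitz on a ball of constant radius around $p$. By continuity it is nonpositive at null vectors in that ball. Finally,

$$V_S(p)=\Big(1-\frac1k\Big)+\frac{2\alpha}k-1=\frac{\alpha-\beta}k.$$

Every null vector, inside or outside the ball, is thus at distance at least $c(\alpha-\beta)_+$. ∎

The next construction follows Wu & Yang (2019).

**Lemma A.4 (Matching moments).** *Let $J\ge1$ and $\tau=1/(20J^2)$. There are random variables $\theta_0\in[\tau,1]$ and $\theta_1\in[0,1]$ with equal first $J$ moments, mean at most $2\tau$, and $\Pr(\theta_1=0)\ge1/8$.*

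*Proof.* Suppose that a polynomial $f$ of degree less than $J$ approximates $\tau/s$ on $[\tau,1]$ with error less than $1/8$. Then $|f|\le9/8$ and $f(\tau)-f(2\tau)>1/4$. But (A1) gives $f(\tau)-f(2\tau)\le3J^2\tau=3/20$, a contradiction.

By the Hahn–Banach and Riesz theorems, there is thus a signed measure $\sigma$ on $[\tau,1]$ of norm one that annihilates these polynomials and has $\gamma:=\int(\tau/s)\,d\sigma\ge1/8$.

Put $d\sigma'=(\tau/s)\,d\sigma$. The measures $\sigma'_+$ and $\sigma'_-+\gamma\delta_0$ have equal moments of orders $0,\dots,J$. Their common mass is at most one, and their first moment is at most $\tau$. Complete both to probability measures by adding mass at $\tau$. ∎

#### A.2.3 Proof of Theorem 4.3

**Upper bound.** Take $r=\lfloor c\log d\rfloor$, with $c$ small enough that $r\le R^2/4$ and that $C^r\le\sqrt d$ in Lemma A.2(3).

By (P1) and Markov's inequality, the following event has probability at least $0.98$ for large $d$: every $np_x$ lies in $\mathcal B_x$, and the pilot contains at most $100n$ observations. Condition on such a pilot.

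If a box misses $\mathcal N$, the null is false and rejection is correct. Otherwise Lemma A.2 applies in every stratum. Put

$$b=\frac d{\log d}+\frac{\sqrt{dn}}{\log^{3/2}d}.$$

By Cauchy–Schwarz,

$$\sum_x\frac{M_x}{r^2}\le\frac{C\big(d\log d+\sqrt{dn\log d}\big)}{\log^2d}\le Cb.$$

The estimates are independent across strata, so their sum $W$ satisfies

$$\operatorname{Var}W\le\sqrt d\sum_xM_x^2\le C\sqrt d\,(d\log^2d+n\log d)\le Cb^2.$$

Under the null, $\mathbb EW\le0$. Under the alternative, homogeneity of $\operatorname{dist}$ gives $\mathbb EW\ge c_1n\varepsilon-Cb$. If $n$ is a sufficiently large multiple of the claimed rate, then $b/(n\varepsilon)$ is an arbitrarily small constant. Chebyshev's inequality then bounds the total error probability by $0.1$.

**Lower bound.** Apply Lemma A.4 with $J=\lceil4\log d\rceil$. Let $B=C_0\varepsilon/\tau$ for a large constant $C_0$. Under prior $i\in\{0,1\}$, draw independent copies $\theta_x$ of $\theta_i$ and give stratum $x$ the vector $\alpha p^++\beta_xp^-$, where

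$$\alpha=\frac{1+B\tau}d,\qquad\beta_x=\frac{1+B\theta_x}d.$$

The total mass is at least two. Under prior 0 we have $\alpha\le\beta_x$, so Lemma A.3 gives (L1).

The expected total mass is at most $2+3C_0\varepsilon\le3$, so the mass is at most $60$ with probability at least $0.95$. Under prior 1, at least $d/16$ strata have $\theta_x=0$ with probability at least $0.95$. By Lemma A.3, these contribute total distance at least $cC_0\varepsilon/16$. Choosing $C_0$ to make this at least $60\varepsilon$ gives (L2).

It remains to check (L3). The counts in a stratum are a fixed randomization of independent $\mathrm{Poi}(n\alpha)$ and $\mathrm{Poi}(n\beta_x)$ variables. Only the second depends on the prior. Let $Q_i$ be its mixture law, and set

$$U_i=\frac{n(1+B\theta_i)}d,\qquad a=\frac{n(1+B)}d,\qquad s=\frac{(nB/d)^2}a.$$

Then $-nB/d\le U_i-a\le0$, and

$$s\le\frac nd\min\{B,B^2\}\le C\,\frac nd\min\{\varepsilon J^2,\varepsilon^2J^4\}.$$

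If $n\le c\max\{d/(\varepsilon J),\,d/(\varepsilon^2J^3)\}$, then $s\le J/e^2$. Expanding (P3) and using the matched moments,

$$\sum_j\frac{(Q_0(j)-Q_1(j))^2}{\mathrm{Poi}_a(j)}=\sum_{i>J}\frac{\big(\mathbb E(U_0-a)^i-\mathbb E(U_1-a)^i\big)^2}{i!\,a^i}\le\sum_{i>J}\frac{s^i}{i!}\le e^{-J}.$$

Cauchy–Schwarz gives $\|Q_0-Q_1\|_1\le d^{-2}$. Summing over the $d$ independent strata proves (L3). ∎

### A.3 Testing overlap-weighted violations

#### A.3.1 Lemmas

**Lemma A.5 (Comparing distances).** *We always have $D_\Omega\le CD$. If $P(z\mid x)\ge\kappa$ for all $x,z$, then also $D\le CD_\Omega$.*

*Proof.* Each function $F(p)/|p|^{m-1}$ has bounded gradient on the nonnegative orthant and vanishes on $\mathcal N$. This gives the first bound.

For the second, note that $V_S(p)\le|p|\sum_{\bar a\sim\bar b,y}|\mu_y^{\bar a}(p)-\mu_y^{\bar b}(p)|$. Also, $\Omega^{\bar a}\Omega^{\bar b}\ge\kappa^m$ at every conditional law. Now apply Lemma A.1. ∎

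Let $\{\bar a,\bar b\}$ be the block in Theorem 4.5, and let $F=F_{\bar a,\bar b,1}$ for an outcome labelled $1$. We restrict attention to a linear space $\mathcal V$ of vectors, with the following coordinates:

- Each history $v=(h_T,a_T)$ has mass $u_v$.
- If $v$ follows $\bar a$ or $\bar b$, outcome $1$ has mass $s_v$, and the other outcomes share $u_v-s_v$ equally.
- At all other histories, the outcome is uniform.

This space contains the uniform law $p_{\rm unif}$. A positive vector in $\mathcal V$ is null exactly when $F=0$.

**Lemma A.6 (Minimal degree).** *Let $Q$ be a polynomial on $\mathcal V$. Suppose that, near $p_{\rm unif}$, it is nonnegative and vanishes wherever $F$ does. Then $F^2$ divides $Q$.*

*Proof.* On $\mathcal V$ we have $F=\sum_v\pm s_vf_v(u)$, where

$$f_v=\frac{\Omega^{\bar a}\Omega^{\bar b}}{\prod_{t=1}^Tp(h_t,a_t)}\prod_{t=2}^Tp(h_t)$$

and the products run along $v$. Each $f_v$ is a product of linear forms $p(h)$. Distinct prefixes give nonproportional forms.

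The $f_v$ have no common factor. If $h$ ends in a treatment, then $p(h)$ occurs at most once in $\Omega^{\bar a}\Omega^{\bar b}$, because $a_1\ne b_1$. If it occurs, it is cancelled in $f_v$ for some $v$ extending $h$. If $h$ ends in a covariate, then $p(h)$ does not divide $f_v$ when $v$ starts with a different treatment.

Single out one coordinate $s=s_v$ and write $F=fs+g$, with $f,g$ free of $s$. By the preceding paragraph, $f$ and $g$ are coprime. At $p_{\rm unif}$ we have $F=0$ and $f\ne0$.

For all nearby values of the other coordinates, $s=-g/f$ is therefore a zero and a local minimum of $Q$. Both $Q$ and $\partial_sQ$ vanish there. These identities hold on an open set, so they hold as identities of rational functions. Thus $F^2$ divides $Q$ over the field of rational functions in the other coordinates. Since $f$ and $g$ are coprime, Gauss's lemma gives divisibility as polynomials. ∎

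**Lemma A.7 (Matching moments with overlap).** *There are priors $\nu_0,\nu_1$ on probability vectors with all entries at least $\kappa$ whose moments agree up to degree $2m-1$. The prior $\nu_0$ is supported on $\mathcal N$, while $\nu_1$ has an atom at some $p_1$ with $F(p_1)\ne0$.*

*Proof.* Let $\mathcal K$ be a closed ball around $p_{\rm unif}$ in $\mathcal V\cap\{|p|=1\}$, small enough that all entries are at least $\kappa$. Put $\phi(p)=p^{\otimes(2m-1)}$, and let

$$\mathcal C_1=\operatorname{conv}\phi(\mathcal K),\qquad\mathcal C_0=\operatorname{conv}\phi(\mathcal K\cap\mathcal N).$$

Suppose that $\mathcal C_0$ misses the relative interior of $\mathcal C_1$. Then some affine function is nonnegative on $\mathcal C_1$, zero on $\mathcal C_0$, and not identically zero on $\mathcal C_1$ (Rockafellar, 1970, Theorem 11.6). Compose it with $\phi$ and homogenize using $|p|$. This gives a nonzero polynomial of degree $2m-1$ that satisfies the hypotheses of Lemma A.6. That is impossible, because $F^2$ has degree $2m$.

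Hence some point of $\mathcal C_0$ lies in the relative interior of $\mathcal C_1$. Fix $p_1\in\mathcal K$ with $F(p_1)\ne0$. The point can be written as $\gamma\phi(p_1)+(1-\gamma)c'$ with $\gamma>0$ and $c'\in\mathcal C_1$. Its two convex representations define $\nu_0$ and $\nu_1$. Moments of lower degree also agree, because $|p|=1$. ∎

#### A.3.2 Proof of Theorem 4.5

By Lemma A.5, it suffices to treat $D_\Omega$, provided the lower bound uses only conditional laws with entries at least $\kappa$.

**Upper bound.** There are only constantly many polynomials $F=F_{\bar a,\bar b,y}$. We test each with a sufficiently small constant error. Put $\delta_x=|F(P(\cdot\mid x))|\le1$ and $\lambda_x=nP(x)$. Under the alternative, some $F$ has $\sum_x\lambda_x\delta_x\ge cn\varepsilon$.

Since $F$ is homogeneous of degree $m$, there is a bounded function $f$ with $F(p)=\mathbb E_pf(Z_1,\dots,Z_m)$ for every probability vector $p$. Stratum $x$ has $N_x\sim\mathrm{Poi}(\lambda_x)$ observations. Let $j_x=\lfloor N_x/(2m)\rfloor$, and form two disjoint groups, each of $j_x$ blocks of $m$ observations. Let $\bar f_x,\bar f_x'$ be the averages of $f$ over the two groups. Define

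$$W=\sum_{x:\,j_x\ge1}j_x\,\bar f_x\,\bar f_x'.$$

Given $N_x$, a summand has mean $j_x\delta_x^2$ and variance at most $C(j_x\delta_x^2+\mathbf 1\{j_x\ge1\})$. Moreover,

$$\mathbb Ej_x\asymp\min\{\lambda_x,\lambda_x^{2m}\},\qquad\operatorname{Var}j_x\le C\,\mathbb Ej_x.$$

For $\lambda_x\le1$, these follow from $\Pr(N_x=2m)\ge c\lambda_x^{2m}$ and $\mathbb Ej_x^2\le C\lambda_x^{2m}$. For $\lambda_x>1$, they follow from $|j_x-N_x/(2m)|\le1$ and $\Pr(j_x\ge1)\ge c$. The law of total variance now gives

$$\operatorname{Var}W\le C\big(\mathbb EW+\min\{n,d\}\big). \tag{10}$$

Under the null, $\mathbb EW=0$. Under the alternative, at least half of $\sum_x\lambda_x\delta_x$ comes from the strata with $\lambda_x>1$, or from those with $\lambda_x\le1$. In the first case, apply Cauchy–Schwarz. In the second, use $\delta_x^2\ge\delta_x^{2m}$ and Jensen's inequality. This yields

$$\mathbb EW\ge c\min\Big\{n\varepsilon^2,\ \frac{(n\varepsilon)^{2m}}{d^{2m-1}}\Big\}.$$

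If $n$ is a large multiple of (2), this is a large multiple of $\sqrt{\min\{n,d\}}$. By (10) and Chebyshev's inequality, the test that rejects when $W>C\sqrt{\min\{n,d\}}$ succeeds.

**Lower bound, first term.** Let $e\in\mathcal V$ be the direction that increases one coordinate $s_v$. Then $F(p_{\rm unif}+se)$ is a nonzero linear function of $s$ that vanishes at $0$.

Under the first prior, give every stratum the vector $p_{\rm unif}/d$. Under the second, give it $(p_{\rm unif}\pm C_0\varepsilon e)/d$, with independent fair signs. For large $C_0$ and small $\varepsilon_0$, (L1), (L2) and the lower bound $\kappa$ all hold. By (P3), the two count laws satisfy

$$1+\chi^2=\cosh(Cn\varepsilon^2/d)^d\le\exp(C^2n^2\varepsilon^4/d).$$

So (L3) holds when $n\le c\sqrt d/\varepsilon^2$.

**Lower bound, second term.** Let $n$ be at most a small multiple of the minimum in (2), and put $\eta=\frac12\min\{n/d,1\}$. Give one stratum the vector $p_{\rm unif}$, of mass one. Under prior $i$, generate the other strata independently:

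- With probability $\eta$, the stratum is *heavy* and has vector $p_{\rm unif}/n$.
- Otherwise it is *light*, with mass $C_0\varepsilon/d$ and conditional law drawn from $\nu_i$ of Lemma A.7.

Condition (L1) holds. The expected total mass is at most two for small $\varepsilon_0$, so the mass is at most $40$ with probability at least $0.95$. Under prior 1, a constant fraction of the strata are light with conditional law $p_1$, with probability at least $0.95$. Thus (L2) holds for large $C_0$.

A light stratum has total intensity $\lambda=C_0n\varepsilon/d\le1$. It produces the count vector $j\in\mathbb N_0^K$ with probability $e^{-\lambda}\lambda^{|j|}\,\mathbb E_{\nu_i}[p^j]/j!$. These probabilities agree under the two priors when $|j|<2m$, and otherwise differ by at most $\lambda^{|j|}/j!$.

Under either prior, the heavy component gives $j$ probability $\eta e^{-1}K^{-|j|}/j!$. The squared Hellinger distance between the two laws of one stratum is therefore at most

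$$\frac e\eta\sum_{|j|\ge2m}\frac{(K\lambda^2)^{|j|}}{j!}=\frac e\eta\sum_{i\ge2m}\frac{(K^2\lambda^2)^i}{i!}\le\frac{C\lambda^{4m}}\eta.$$

Squared Hellinger distance is subadditive over independent strata. The total is at most

$$\frac{C\,(n\varepsilon)^{4m}}{d^{4m-2}\min\{n,d\}},$$

which is an arbitrarily small constant by the choice of $n$. This proves (L3) and completes the proof. ∎
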